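\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof\\ for Improved Front Steepest Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Improved Front Steepest Descent algorithm of Lapucci and Mansueto for multi-objective optimization, whose linked sequences are known to accumulate only at Pareto stationary points. We give a much shorter proof of this result, under the same assumptions. Every nonstationary point has a neighborhood such that one Armijo step, taken from anywhere in it, dominates the whole neighborhood. A linked sequence therefore cannot visit that neighborhood twice. The argument needs no nested subsequences, no limits of stepsizes and no merit function.
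\end{abstract}

\noindent\textbf{Keywords:} Multi-objective optimization $\cdot$ Front descent $\cdot$ Global convergence

\noindent\textbf{Mathematics Subject Classification (2020):} 90C29 $\cdot$ 90C30

\section{Introduction}
\label{sec:intro}

This note concerns the unconstrained problem
\begin{equation}
\label{eq:prob}
\min_{x\in\mathbb{R}^n}\; F(x)=(f_1(x),\ldots,f_m(x))^T,
\end{equation}
in which each $f_j:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable and minimization is understood in the sense of Pareto. We assume neither convexity nor Lipschitz continuity of the gradients.

The \emph{multi-objective steepest descent} method \cite{FS,Mukai} computes one solution of \eqref{eq:prob} per run. \emph{Front methods} \cite{CLLS,LM,LMP} update a whole list of points, so as to approximate the Pareto front. Among them, the \emph{Improved Front Steepest Descent} (\texttt{IFSD}) algorithm of Lapucci and Mansueto \cite{LM} revises the method of \cite{CLLS} so that gaps in the front can be filled. The main theorem of \cite{LM} states that, under a compactness assumption, the linked sequences of \texttt{IFSD} have limit points and that all of these are Pareto stationary.

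Here we prove that theorem, in full, by a simpler argument. The only result we import is the basic lemma of Fliege and Svaiter on the steepest descent direction, which the original proof also uses. Every property of the algorithm that we need is proved below.

Section \ref{sec:ifsd} recalls the algorithm, and Section \ref{sec:known} reviews the existing proofs. Section \ref{sec:new} explains the idea of our argument and its origins; the proof is in Section \ref{sec:conv}. Section \ref{sec:concl} closes the note.

\section{The Improved Front Steepest Descent algorithm}
\label{sec:ifsd}

Inequalities $\le$ and $<$ between vectors are componentwise, and $\boldsymbol{1}$ is the vector of all ones. We say that
\begin{itemize}
\item $y$ \emph{dominates} $x$ if $F(y)\le F(x)$ and $F(y)\ne F(x)$;
\item a set is \emph{mutually nondominated} if none of its points dominates another;
\item $x$ is \emph{Pareto stationary} if no $d\in\mathbb{R}^n$ satisfies $\nabla f_j(x)^Td<0$ for all $j$.
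\end{itemize}
For a nonempty $I\subseteq\{1,\ldots,m\}$, let $v^I(x)$ and $\theta^I(x)\le 0$ be the unique solution and the optimal value of
\[
\min_{d\in\mathbb{R}^n}\;\max_{j\in I}\;\nabla f_j(x)^Td+\frac12\|d\|^2 .
\]
When $I=\{1,\ldots,m\}$ we write $v(x)$ and $\theta(x)$.

\begin{proposition}[{\cite[Lemma 1]{FS}}]
\label{prop:FS}
The maps $v$ and $\theta$ are continuous, and $\theta(x)<0$ if and only if $x$ is not Pareto stationary.
\end{proposition}

Fix $\alpha_0>0$ and $\delta,\gamma\in(0,1)$, and let $T=\{\alpha_0\delta^h\mid h=0,1,\ldots\}$ be the set of trial stepsizes. If $\theta^I(x)<0$, then $\nabla f_j(x)^Tv^I(x)\le\theta^I(x)<\gamma\theta^I(x)$ for $j\in I$. The definition of derivative then gives
\begin{equation}
\label{eq:descent}
f_j(x+tv^I(x))<f_j(x)+\gamma t\theta^I(x)<f_j(x)
\qquad\text{for all $j\in I$ and all small $t>0$.}
\end{equation}
In particular, when $\theta(x)<0$ the \emph{Armijo stepsize}
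\begin{equation}
\label{eq:armijo}
\alpha(x)=\max\{t\in T\mid F(x+tv(x))\le F(x)+\boldsymbol{1}\gamma t\theta(x)\}
\end{equation}
exists. When $\theta(x)=0$ we set $\alpha(x)=0$. In both cases, the point
\[
z(x)=x+\alpha(x)v(x)
\]
satisfies $F(z(x))\le F(x)$.

Algorithm \ref{alg:ifsd} is \cite[Algorithm 3]{LM} in this notation. It changes its working list $\hat X$ only through the operation \texttt{Insert}$(u)$, which deletes the points dominated by $u$ and adds $u$. As is implicit in \cite{LM}, the initial list is finite and the asymptotic analysis refers to a run that is never stopped.

\begin{algorithm}[ht]
\caption{\texttt{IFSD} \cite{LM}}
\label{alg:ifsd}
\DontPrintSemicolon
Input: $F$, a finite mutually nondominated set $X^0$, parameters $\alpha_0,\delta,\gamma$\;
$\hat X=X^0$\;
\For{$k=0,1,\ldots$}{
  \ForAll{$x\in X^k$}{
    \If{$x\in\hat X$}{
      $z=z(x)$; \texttt{Insert}$(z)$\label{step:common}\;
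      \ForAll{nonempty $I\subseteq\{1,\ldots,m\}$ with $\theta^I(z)<0$}{
        \If{$z\in\hat X$}{
          $\alpha^I=\max\{t\in T\mid \forall\,y\in\hat X\ \exists\,j\in\{1,\ldots,m\}:\ f_j(z+tv^I(z))<f_j(y)\}$\label{step:search}\;
          \texttt{Insert}$(z+\alpha^Iv^I(z))$\label{step:partial}\;
        }
      }
    }
  }
  $X^{k+1}=\hat X$\;
}
\end{algorithm}

A point $x\in X^k$ is \emph{processed} at iteration $k$ if step \ref{step:common} is executed for it. It then \emph{generates} the points inserted at steps \ref{step:common} and \ref{step:partial}. Convergence is expressed through the following notion, which goes back to \cite{LLR}.

\begin{definition}
A sequence $\{x_{j_k}\}$ is \emph{linked} if, for every $k\ge0$, the point $x_{j_k}$ belongs to $X^k$ and generates $x_{j_{k+1}}$ at iteration $k$.
\end{definition}

\subsection{The existing proofs}
\label{sec:known}

Step \ref{step:partial} may worsen some objectives, so $F$ need not decrease along a linked sequence. The proof in \cite{LM} deals with this in two stages. Given a subsequence tending to a nonstationary point, it first shows that the Armijo stepsizes vanish along a further subsequence, by comparing the limits of $x_{j_k}$ and $z(x_{j_k})$ in one suitably chosen objective. It then passes to the limit in the rejected trial steps and contradicts \eqref{eq:descent}. Four nested subsequences are extracted in all. The proof of \cite[Proposition 5.5]{LMP}, which allows more general directions, has the same two stages.

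Later analyses of the whole sets $X^k$ \cite{CDLL,LMP,Mansueto} use the hypervolume of the dominated region as a merit function. This requires a reference point, an upper bound on the volume and a lower bound on its increments, and it does not remove the need to control the steps. For instance, the proof of \cite[Theorem 1]{Mansueto} still ends with the second stage above, while \cite{CDLL}, which studies a different algorithm, assumes Lipschitz continuous derivatives.

\section{Convergence by local dominance}
\label{sec:new}

We replace both stages by the comparison of two terms of the sequence. The argument rests on two facts:
\begin{itemize}
\item once a point is dominated by a member of the list, it is excluded from the list forever (Lemma \ref{lem:forever});
\item near a nonstationary point, a single step dominates a whole neighborhood (Lemma \ref{lem:local}).
\end{itemize}
The first fact, like the well-posedness of the algorithm, is essentially contained in \cite[Propositions 3--5 and Lemma 1]{LM}; we prove both again, in condensed form. The second is a vector version of the classical condition of locally uniform decrease in Polak's convergence theory \cite{Polak68,Polak71}. The device of fixing one Armijo trial step on a neighborhood also comes from that tradition. Polak's argument combines the condition with a cost that decreases along the iterates. Our observation is that the first fact can take the place of such a cost.

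\subsection{Convergence analysis}
\label{sec:conv}

\begin{proposition}
\label{prop:well}
The list $\hat X$ is always mutually nondominated, and step \ref{step:search} is well defined.
\end{proposition}
\begin{proof}
We use induction on the number of insertions, so let $\hat X$ be finite and mutually nondominated. At step \ref{step:search}, each $y\in\hat X$ satisfies either $f_j(z)<f_j(y)$ for some $j$ or $F(z)=F(y)$. All small $t>0$ pass the test for $y$, by continuity in the first case and by \eqref{eq:descent} in the second. Hence $\alpha^I$ exists.

No member of $\hat X$ dominates the next point to be inserted: at step \ref{step:common} it would also dominate $x\in\hat X$, and at step \ref{step:partial} the choice of $\alpha^I$ excludes it. Since \texttt{Insert} deletes the points that the new one dominates, $\hat X$ stays mutually nondominated.
\end{proof}

\begin{lemma}
\label{lem:forever}
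If $w$ belongs to $\hat X$ at some time, then from that time on $\hat X$ contains no point dominated by $w$.
\end{lemma}
\begin{proof}
A point is deleted only when a point dominating it is added, so from that time on $\hat X$ always contains some $y$ with $F(y)\le F(w)$. Any point dominated by $w$ is dominated by $y$, and is thus outside $\hat X$ by Proposition \ref{prop:well}.
\end{proof}

\begin{lemma}
\label{lem:local}
If $\bar x$ is not Pareto stationary, it has an open neighborhood $U$ such that $F(z(x))<F(y)$ for all $x,y\in U$.
\end{lemma}
\begin{proof}
By Proposition \ref{prop:FS} and \eqref{eq:descent}, we can fix $t\in T$ such that the strict inequalities
\[
\theta(x)<0,\qquad F(x+tv(x))<F(x)+\boldsymbol{1}\gamma t\theta(x)<F(y)
\]
hold at $x=y=\bar x$. Since $F$, $v$ and $\theta$ are continuous, they hold for all $x,y$ in an open neighborhood $U$ of $\bar x$. For such points $t$ passes the test in \eqref{eq:armijo}, so $\alpha(x)\ge t$ and
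\[
F(z(x))\le F(x)+\boldsymbol{1}\gamma\alpha(x)\theta(x)\le F(x)+\boldsymbol{1}\gamma t\theta(x)<F(y).\qedhere
\]
\end{proof}

We can now prove the theorem of Lapucci and Mansueto \cite[Proposition 6]{LM}.

\begin{proposition}
\label{prop:main}
Suppose that $\mathcal{L}(x_0)=\bigcup_{j=1}^m\{x\in\mathbb{R}^n\mid f_j(x)\le f_j(x_0)\}$ is compact for some $x_0\in X^0$. Then every linked sequence $\{x_{j_k}\}$ of Algorithm \ref{alg:ifsd} has a limit point, and all its limit points are Pareto stationary for \eqref{eq:prob}.
\end{proposition}
\begin{proof}
The point $x_0$ dominates every point outside $\mathcal{L}(x_0)$. By Lemma \ref{lem:forever}, all the sets $X^k$ lie in the compact set $\mathcal{L}(x_0)$, so the sequence has a limit point.

Suppose that a limit point $\bar x$ is not Pareto stationary. Take $U$ as in Lemma \ref{lem:local} and two indices $k<\ell$ with $x_{j_k},x_{j_\ell}\in U$. Since $x_{j_k}$ generates $x_{j_{k+1}}$, it is processed at iteration $k$, and $z(x_{j_k})$ is inserted in $\hat X$ during that iteration. But $z(x_{j_k})$ dominates $x_{j_\ell}\in X^\ell$, which contradicts Lemma \ref{lem:forever}.
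\end{proof}

\begin{remark}
\label{rem:uniform}
The two lemmas also give a uniform statement. In the entire run, step \ref{step:common} is executed at most once with $x$ in a given neighborhood $U$ of Lemma \ref{lem:local}. Under the assumption of Proposition \ref{prop:main}, for each $\varepsilon>0$ finitely many such neighborhoods cover the compact set $\{x\in\mathcal{L}(x_0)\mid\theta(x)\le-\varepsilon\}$. Hence, from some iteration on, every processed point has $\theta(x)>-\varepsilon$. Thus $\theta(x_{j_k})\to0$ uniformly over all linked sequences.

The first point considered in an iteration is always processed. If it is chosen to minimize $\theta$ over $X^k$, we therefore get $\min_{x\in X^k}\theta(x)\to0$. This is the analogue for Algorithm \ref{alg:ifsd} of the convergence of sets obtained through hypervolumes, under the same ordering rule, in \cite[Theorem 5.15]{LMP}.
\end{remark}

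\section{Conclusions}
\label{sec:concl}

We have proved the convergence theorem for \texttt{IFSD}, with unchanged hypotheses and conclusion, by showing that a linked sequence visits a small neighborhood of a nonstationary point at most once. The limiting arguments of the earlier proofs reduce to the fact that strict inequalities between continuous functions persist locally.

The proof uses the partial descent steps only through the fact that they insert points not dominated by the current list. It therefore applies unchanged to any exploration rule that makes finitely many such insertions per iteration.

\begin{thebibliography}{10}

\bibitem{CLLS}
G.~Cocchi, G.~Liuzzi, S.~Lucidi, and M.~Sciandrone.
On the convergence of steepest descent methods for multiobjective optimization.
\emph{Computational Optimization and Applications}, 77(1):1--27, 2020.

\bibitem{CDLL}
A.~Cristofari, M.~De~Santis, S.~Lucidi, and G.~Liuzzi.
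Worst-case complexity of high-order algorithms for Pareto-front reconstruction.
arXiv:2506.11929, 2025.

\bibitem{FS}
J.~Fliege and B.~F. Svaiter.
Steepest descent methods for multicriteria optimization.
\emph{Mathematical Methods of Operations Research}, 51(3):479--494, 2000.

\bibitem{LM}
M.~Lapucci and P.~Mansueto.
Improved front steepest descent for multi-objective optimization.
arXiv:2301.03310, 2023. Statement numbers refer to the arXiv version.

\bibitem{LMP}
M.~Lapucci, P.~Mansueto, and D.~Pucci.
Effective front-descent algorithms with convergence guarantees.
arXiv:2405.08450, 2024.

\bibitem{LLR}
G.~Liuzzi, S.~Lucidi, and F.~Rinaldi.
A derivative-free approach to constrained multiobjective nonsmooth optimization.
\emph{SIAM Journal on Optimization}, 26(4):2744--2774, 2016.

\bibitem{Mansueto}
P.~Mansueto.
A nonmonotone front descent method for bound-constrained multi-objective optimization.
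arXiv:2509.02409, 2025.

\bibitem{Mukai}
H.~Mukai.
Algorithms for multicriterion optimization.
\emph{IEEE Transactions on Automatic Control}, 25(2):177--186, 1980.

\bibitem{Polak68}
E.~Polak.
On the convergence of optimization algorithms.
Memorandum ERL-M256, Electronics Research Laboratory, University of California, Berkeley, 1968.

\bibitem{Polak71}
E.~Polak.
\emph{Computational Methods in Optimization: A Unified Approach}.
Academic Press, New York, 1971.

\end{thebibliography}

\end{document}
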